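# A SHORT PROOF OF IDENTIFICATION AND CONSISTENT ORIENTATION IN INSTANCE-DEPENDENT COMPLEMENTARY MULTI-LABEL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In instance-dependent complementary multi-label learning, the data reveal only the product of an irrelevance probability and a selection probability. The main theorem behind the ID-CMLL method states that, when both factors are logistic, they can be identified, consistently estimated on a learned representation, and correctly ordered. We give a short, self-contained proof of the full theorem. Comparing the product at $\mathbf z$ and $-\mathbf z$ reduces identification to recovering two numbers from their sum and product. A single passage to the limit then yields both consistency and orientation. The proof needs no linear independence of exponentials, no uniform law of large numbers and no argmin theorem, and it requires only that one factor be non-constant. We also derive the method's two risk guarantees from one elementary inequality.

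## 1 INTRODUCTION

Weakly supervised learning trades the precision of annotations for a lower labeling cost. In complementary multi-label learning (CMLL), an annotator names only some of the labels that an instance lacks. If this choice depends on the instance, the learner must separate the probability that a label is irrelevant from the probability that it is then selected.

The ID-CMLL paper (Anonymous, 2027) achieves this separation in a double-logistic model. Its Theorem 2.9, *Identification and Consistent Orientation*, is the result on which the consistency of the method rests. The proof expands the reciprocal of the observed probability into three exponentials, establishes linear independence along a generic line, and matches exponents and then coefficients. It continues with a uniform law of large numbers, a transfer between representations, an argmin theorem, and a separate argument for orientation. The identification statement also appears in Shajarisales et al. (2020), Furmańczyk et al. (2023) and, in sharp form, Tomo et al. (2026); see Appendix A.

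In this paper, we start from the identity $\sigma(t)/\sigma(-t)=e^t$. It exposes the sum of the two logits before either logit is known, so no exponents need to be matched. Table 1 compares the two routes. The contributions are the following.

- We prove identification by reflection, directly in any dimension and under the sharp non-degeneracy condition.
- We obtain consistency and orientation from the same limit, using the ordinary strong law of large numbers.
- We reprove the risk guarantees (Theorems 2.11 and 2.12 of Anonymous, 2027), removing a factor $1/\pi_{\min}$ and the restriction to large samples from the error bound.

**Table 1:** Ingredients of the two proofs.

| Part | Anonymous (2027) | This paper |
|---|---|---|
| Slope condition | $\mathbf w_1,\mathbf w_2,\mathbf w_1+\mathbf w_2$ nonzero and distinct | $\mathbf w_1,\mathbf w_2$ not both zero |
| Identification | Generic line, linear independence, matching | Identity theorem, reflection, a quadratic |
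| Consistency | Uniform law, Lipschitz transfer, argmin theorem | One limit along a sample path |
| Orientation | A further convergence argument | The same limit |
| Risk guarantees | Control of a random denominator | One $L^1$ inequality for weights |

## 2 METHODOLOGY

This section recalls the setting of Anonymous (2027) and states the results.

### 2.1 Problem Setup

An instance $\mathbf x$ has true labels $\mathbf y\in\{0,1\}^K$ and complementary labels $\bar{\mathbf y}\in\{0,1\}^K$. Let $\eta_j(\mathbf x)=p(y_j=1\mid\mathbf x)$ and $\pi_j=\mathbb E[1-\eta_j(\mathbf x)]$. The selection probability $e_j(\mathbf x)\in(0,1]$ satisfies
$$\mathbb E[\bar y_j\mid \mathbf x,y_j]=(1-y_j)e_j(\mathbf x),\qquad\text{so that}\qquad \mathbb E[\bar y_j\mid\mathbf x]=(1-\eta_j(\mathbf x))\,e_j(\mathbf x).\tag{1}$$
We observe i.i.d. pairs $(\mathbf x_i,\bar{\mathbf y}_i)$, $i\le n$, and write $\mathbb P_n$ for the sample average. Different labels may be dependent. All estimators are taken to be measurable.

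### 2.2 Propensity Estimation under a Learned Representation

Let $h(\mathbf x;\boldsymbol\theta)\in\mathbb R^d$ be a backbone. Its estimated parameter $\hat{\boldsymbol\theta}_0$ may depend on the whole sample.

**Assumption 2.1 (Representation Stability).** There is a deterministic $\boldsymbol\theta_0^\dagger$ with $\hat{\boldsymbol\theta}_0\xrightarrow{p}\boldsymbol\theta_0^\dagger$. Near $\boldsymbol\theta_0^\dagger$, the maps $\boldsymbol\theta\mapsto h(\mathbf x;\boldsymbol\theta)$ for $\mathbf x\in\operatorname{supp}(X)$ have a common Lipschitz constant.

Write $\mathbf z=h(\mathbf x;\boldsymbol\theta_0^\dagger)$ and $\hat{\mathbf z}=h(\mathbf x;\hat{\boldsymbol\theta}_0)$, and let $S$ be the support of the distribution of $\mathbf z$. Let $\sigma(t)=1/(1+e^{-t})$. For $\boldsymbol\Theta=(\Theta_j)_{j\le K}$ with $\Theta_j=(\mathbf w_{j1},c_{j1},\mathbf w_{j2},c_{j2})$, define
$$q_j(\mathbf z;\Theta_j)=\sigma(\mathbf w_{j1}^\top\mathbf z+c_{j1})\,\sigma(\mathbf w_{j2}^\top\mathbf z+c_{j2}),$$
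$$L(\mathbf z,\bar{\mathbf y};\boldsymbol\Theta)=-\sum_{j=1}^K\big[\bar y_j\log q_j(\mathbf z;\Theta_j)+(1-\bar y_j)\log(1-q_j(\mathbf z;\Theta_j))\big].$$

**Assumption 2.2 (Double-Logistic Specification).** The parameter space $\mathcal T$ contains a point $\boldsymbol\Theta^*$ such that, for every $j$,
$$1-\eta_j(\mathbf x)=\sigma(\mathbf w_{j1}^{*\top}\mathbf z+c_{j1}^*),\qquad e_j(\mathbf x)=\sigma(\mathbf w_{j2}^{*\top}\mathbf z+c_{j2}^*).$$

**Assumption 2.3 (Average Irrelevance Dominance).** For every $j$, $\pi_j>\mathbb E[e_j(\mathbf x)]$.

The estimator is any global minimizer
$$\widehat{\boldsymbol\Theta}\in\arg\min_{\boldsymbol\Theta\in\mathcal T}\ \mathbb P_nL(\hat{\mathbf z},\bar{\mathbf y};\boldsymbol\Theta)+\lambda_n\|\boldsymbol\Theta\|_2^2,\tag{2}$$
with fitted factors $\hat g_{jk}(\mathbf x)=\sigma(\hat{\mathbf w}_{jk}^\top\hat{\mathbf z}+\hat c_{jk})$ for $k=1,2$. The *orientation rule* takes the factor with the larger sample mean as $1-\hat\eta_j$ (the first factor in a tie) and the other as $\hat e_j$. The larger mean is $\hat\pi_j$.

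We write $\widehat\Theta_j^{\rm or}$ for $\widehat\Theta_j$ with its two factors put in this order. The class $[\Theta_j^*]$ consists of $\Theta_j^*$ and the tuple obtained by exchanging its factors.

### 2.3 Theoretical Guarantees

**Lemma 2.4 (Identification by Reflection).** *Let $a,b,a',b'$ be affine functions on $\mathbb R^d$, with $a$ and $b$ not both constant. If $\sigma(a)\sigma(b)=\sigma(a')\sigma(b')$ on a non-empty open set, then $(a',b')=(a,b)$ or $(a',b')=(b,a)$.*

Below, $\|\cdot\|_\infty$ is the supremum over any fixed set $\mathcal X_0\subseteq\operatorname{supp}(X)$ of probability one on which $\mathbf z$ is bounded. When $S$ is compact, one such set is $\{\mathbf x\in\operatorname{supp}(X):\mathbf z\in S\}$. It is all of $\operatorname{supp}(X)$ if the backbone is continuous in $\mathbf x$.

**Theorem 2.5 (Identification and Consistent Orientation).** *Let Assumptions 2.1 and 2.2 hold, and suppose that*

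*(i) $S$ is compact and has non-empty interior;*

*(ii) for each $j$, the slopes $\mathbf w_{j1}^*$ and $\mathbf w_{j2}^*$ are not both zero;*

*(iii) $\mathcal T$ is compact and $\lambda_n\to0$.*

*Then the following hold for every $j$.*

*(a) If $q_j(\cdot\,;\Theta_j)=q_j(\cdot\,;\Theta_j^*)$ on $S$, then $\Theta_j\in[\Theta_j^*]$.*

*(b) $\operatorname{dist}(\widehat\Theta_j,[\Theta_j^*])\xrightarrow{p}0$.*

*(c) Under Assumption 2.3 as well,*
$$\widehat\Theta_j^{\rm or}\xrightarrow{p}\Theta_j^*,\qquad\|\hat e_j-e_j\|_\infty\xrightarrow{p}0,\qquad\|\hat\eta_j-\eta_j\|_\infty\xrightarrow{p}0,\qquad\hat\pi_j\xrightarrow{p}\pi_j.$$

Assumption 2.3 makes the two members of $[\Theta_j^*]$ distinct. The first limit in (c) therefore says that the rule chooses the correct order with probability tending to one. Condition (ii) is weaker than the original slope condition, so Theorem 2.5 contains Theorem 2.9 of Anonymous (2027). Appendices B and C give the entire proof.

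### 2.4 Consequences for the Non-Negative Hájek Risk

For a classifier $f\in\mathcal F$, put $\ell_j=-\log f_j(\mathbf x)$ and $\bar\ell_j=-\log(1-f_j(\mathbf x))$. Its risk is $R(f)=\sum_j\mathbb E[y_j\ell_j+(1-y_j)\bar\ell_j]$.

**Assumption 2.6 (Bounded Range).** Every $f\in\mathcal F$ takes values in $[\tau,1-\tau]^K$ for a fixed $\tau\in(0,\frac12)$, and $e_j\ge e_{\min}>0$ for all $j$.

Both losses then lie in $[0,C_{\rm L}]$ and are $\rho$-Lipschitz in $f_j(\mathbf x)$, where $C_{\rm L}=-\log\tau$ and $\rho=1/\tau$. Given any $\hat e_j>0$ and $\hat\pi_j\in[0,1]$, define the oracle, plug-in and Hájek weights
$$u_j=\frac{\bar y_j}{e_j(\mathbf x)},\qquad\hat u_j=\frac{\bar y_j}{\hat e_j(\mathbf x)},\qquad v_j=\frac{\hat\pi_j\,\hat u_j}{\mathbb P_n\hat u_j},$$
with $v_j=0$ if $\mathbb P_n\hat u_j=0$. In this notation, the ID-CMLL objective is
$$\hat R^{H+}(f;\hat\pi,\hat e)=\sum_{j=1}^K\Big(\big|\mathbb P_n[(1-v_j)\ell_j]\big|+\mathbb P_n[v_j\bar\ell_j]\Big).\tag{3}$$
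Let $\hat f$ and $f^*$ minimize Eq. (3) and $R$ over $\mathcal F$, respectively. Set
$$\varepsilon_n=\sup_{f\in\mathcal F}\big|\hat R^{H+}(f;\hat\pi,\hat e)-\hat R^{H+}(f;\pi,e)\big|,$$
and let $\mathfrak R_n(\mathcal G_j)$ be the expected Rademacher complexity of $\mathcal G_j=\{f_j:f\in\mathcal F\}$.

**Theorem 2.7 (Risk Guarantees).** *Let Assumption 2.6 hold.*

*(a) Suppose that $\|\hat e_j-e_j\|_\infty\xrightarrow{p}0$ and $\hat\pi_j\xrightarrow{p}\pi_j$ for all $j$, as in Theorem 2.5(c). Then $\varepsilon_n\xrightarrow{p}0$, and for each $f\in\mathcal F$, $\hat R^{H+}(f;\hat\pi,\hat e)\to R(f)$ in probability and in $L^1$.*

*(b) For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$0\le R(\hat f)-R(f^*)\le\frac{8\rho}{e_{\min}}\sum_{j=1}^K\mathfrak R_n(\mathcal G_j)+\frac{8KC_{\rm L}}{e_{\min}}\sqrt{\frac{\log(4K/\delta)}{n}}+2\varepsilon_n.$$

In particular, $R(\hat f)\xrightarrow{p}R(f^*)$ whenever $\varepsilon_n\xrightarrow{p}0$ and the complexities tend to zero. The original bound has an additional factor $1/\pi_{\min}\ge1$ in its first two terms, where $\pi_{\min}$ is a lower bound on the $\pi_j$. The proof is in Appendix D.

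## 3 CONCLUSION

Reflection reveals the sum of the two logits up to a constant. Once that constant is seen to be zero, a quadratic equation gives the logits themselves. Every limit point of the estimator is therefore the true parameter up to exchange, and the sample means resolve the exchange. Like the original theorem, the result concerns global minimizers and assumes that the backbone converges.

## AI USE STATEMENT

The text and proofs were produced by an AI model. They have not been formally verified.

## REFERENCES

Anonymous. Instance-dependent complementary multi-label learning. Under review at the *International Conference on Learning Representations*, 2027.

Konrad Furmańczyk, Jan Mielniczuk, Wojciech Rejchel, and Paweł Teisseyre. Double logistic regression approach to biased positive-unlabeled data. In *European Conference on Artificial Intelligence*, 2023. arXiv:2209.07787.

Samir Khan and Johan Ugander. Adaptive normalization for IPW estimation. arXiv:2106.07695, 2021.

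Mehryar Mohri, Afshin Rostamizadeh, and Ameet Talwalkar. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

Naji Shajarisales, Peter Spirtes, and Kun Zhang. Learning from positive and unlabeled data by identifying the annotation process. arXiv:2003.01067, 2020.

Shai Shalev-Shwartz and Shai Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

Henry Teicher. Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34(4):1265–1269, 1963.

Yui Tomo, Shinto Eguchi, and Daisuke Yoneoka. Revisiting zero-inflated logistic regression: Sign flip under misspecification, existence of the maximum likelihood estimate, and identifiability with shared covariates. arXiv:2604.20322, 2026.

V. S. Varadarajan. On the convergence of sample probability distributions. *Sankhyā*, 19:23–26, 1958.

Abraham Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20(4):595–601, 1949.

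## A Related Work

### A.1 Products of Logistic Functions

In positive-unlabeled learning, Shajarisales et al. (2020, Theorem 1) and Furmańczyk et al. (2023, Theorem 1) give identification up to exchange when the product is known on all of $\mathbb R^d$. The latter paper also treats other link functions and the consistency of local likelihood maximizers. For zero-inflated logistic regression, Tomo et al. (2026, Proposition 5.1) need only an open set and one nonzero slope. They note that this slope condition is necessary.

The statement of Lemma 2.4 is thus due to Tomo et al., and what we offer is the proof. The three papers place their proofs in appendices or supplements that we have not examined, so our step-by-step comparison is with Anonymous (2027) only. Reading parameters from behavior at infinity is an old device, used for example by Teicher (1963).

### A.2 Consistency and Normalized Weights

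Combining compactness with the Kullback–Leibler inequality goes back to Wald (1949) and also underlies the original proof. Appendix C arranges this idea along a sample path, so that one limit handles the learned backbone, the penalty and the orientation. Eq. (5) is the compact case of the theorem of Varadarajan (1958), and we include its one-line proof.

Uniform comparison of a normalized estimator with its unnormalized version appears in Khan & Ugander (2021). In Appendix D, the treatment of the absolute value and the final Rademacher step follow Anonymous (2027).

## B Proof of Lemma 2.4 (Identification by Reflection)

The two products are real-analytic and agree on an open set, so they agree on $\mathbb R^d$. Call this common function $q$.

**Reflection.** The function $\log\sigma$ is $1$-Lipschitz and satisfies $\log\sigma(t)-\log\sigma(-t)=t$. Since $a(-\mathbf z)=-a(\mathbf z)+2a(\mathbf 0)$, and likewise for $b$,
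$$\left|\log\frac{q(\mathbf z)}{q(-\mathbf z)}-a(\mathbf z)-b(\mathbf z)\right|\le2|a(\mathbf 0)|+2|b(\mathbf 0)|.\tag{4}$$
The same holds for $a',b'$. Hence the affine function $a+b-a'-b'$ is bounded, so it is a constant $\kappa$.

**The constant is zero.** Unless all four slopes are equal, one of $a,b$ and one of $a',b'$ have different slopes, and so agree at some point. Cancel their common factor in $q$ at that point. Since $\sigma$ is injective, the other two functions agree there too, and $\kappa=0$.

If all four slopes are equal (a case the original theorem excludes), the common slope is nonzero, so all four functions tend to $-\infty$ along some ray. There $\sigma(t)\sim e^t$ gives $1=\sigma(a)\sigma(b)/(\sigma(a')\sigma(b'))\to e^\kappa$, and again $\kappa=0$.

**Sum and product.** The pairs $(e^{-a},e^{-b})$ and $(e^{-a'},e^{-b'})$ now have the same product. Because $1/q=1+(e^{-a}+e^{-b})+e^{-a}e^{-b}$, they also have the same sum. At every point they are therefore the roots of the same quadratic. Thus the polynomial $(a-a')(a-b')$ vanishes identically, and so $a=a'$ or $a=b'$. Together with $a+b=a'+b'$, this proves the lemma. ∎

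## C Proof of Theorem 2.5

Part (a) is Lemma 2.4 applied on the interior of $S$. We prove (b) and (c) together.

**Fixing a sample path.** With probability one,
$$\mathbb P_n\varphi(\mathbf z,\bar{\mathbf y})\to\mathbb E\,\varphi(\mathbf z,\bar{\mathbf y})\quad\text{for every continuous }\varphi\text{ on }S\times\{0,1\}^K.\tag{5}$$
Indeed, the strong law gives this for the countably many monomials, and their span is uniformly dense by Weierstrass's theorem.

A sequence converges in probability exactly when each subsequence has a further subsequence converging almost surely to the same limit. We may therefore assume that $\hat{\boldsymbol\theta}_0\to\boldsymbol\theta_0^\dagger$ almost surely, and prove the claims almost surely. Fix a path on which this convergence and Eq. (5) hold, with all $\mathbf x_i\in\mathcal X_0$ and all $\mathbf z_i\in S$. Since $\mathcal T$ is compact, it suffices to check the claimed limits along each subsequence on which $\widehat{\boldsymbol\Theta}$ converges, say to $\boldsymbol\Theta^\circ$.

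**Passing to the limit.** By Assumption 2.1, $\hat{\mathbf z}\to\mathbf z$ uniformly on $\mathcal X_0$, where $\mathbf z$ is bounded. So the fitted logits $\hat{\mathbf w}_{jk}^\top\hat{\mathbf z}+\hat c_{jk}$ converge uniformly to the bounded functions $\mathbf w_{jk}^{\circ\top}\mathbf z+c_{jk}^\circ$. The factors and the loss are continuous functions of the logits, so they also converge uniformly. By Eq. (5), their sample means converge to the expectations of their limits. The same applies with the constant sequence $\boldsymbol\Theta^*$ in place of $\widehat{\boldsymbol\Theta}$.

The objective in Eq. (2) is no larger at $\widehat{\boldsymbol\Theta}$ than at $\boldsymbol\Theta^*$, and the penalty tends to zero. In the limit, using Eq. (1) and Assumption 2.2,
$$0\ge\mathbb E\big[L(\mathbf z,\bar{\mathbf y};\boldsymbol\Theta^\circ)-L(\mathbf z,\bar{\mathbf y};\boldsymbol\Theta^*)\big]=\sum_{j=1}^K\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(q_j(\mathbf z;\Theta_j^*))\,\big\|\,\mathrm{Ber}(q_j(\mathbf z;\Theta_j^\circ))\big).$$
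Each divergence is non-negative and continuous in $\mathbf z$, so it vanishes throughout the support $S$. Hence $q_j(\cdot\,;\Theta_j^\circ)=q_j(\cdot\,;\Theta_j^*)$ on $S$, and part (a) gives $\Theta_j^\circ\in[\Theta_j^*]$. This proves (b).

**Orientation.** The uniform limits of the two fitted factors are therefore $1-\eta_j$ and $e_j$, in some order. Their sample means tend to $\pi_j$ and $\mathbb E[e_j(\mathbf x)]$, respectively. Under Assumption 2.3 the first limit is strictly larger, so the rule eventually assigns each factor its true role. All four limits in (c) follow. ∎

## D Proof of Theorem 2.7

**Comparing weights.** Rescaling non-negative weights moves them in $L^1$ by the change in their total mass. Thus $\mathbb P_n|v_j-\hat u_j|\le|\hat\pi_j-\mathbb P_n\hat u_j|$, which also holds when $\mathbb P_n\hat u_j=0$. By the triangle inequality,
$$\mathbb P_n|v_j-u_j|\le\Delta_j:=|\hat\pi_j-\pi_j|+|\mathbb P_nu_j-\pi_j|+2\,\mathbb P_n|\hat u_j-u_j|.$$
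Let $\tilde R(f)$ be Eq. (3) with $u_j$ in place of $v_j$. Then
$$\sup_{f\in\mathcal F}\big|\hat R^{H+}(f;\hat\pi,\hat e)-\tilde R(f)\big|\le2C_{\rm L}\sum_j\Delta_j.\tag{6}$$
This applies in particular to $(\hat\pi,\hat e)=(\pi,e)$, for which $\Delta_j$ reduces to $|\mathbb P_nu_j-\pi_j|$.

By Eq. (1), $\mathbb E[u_j\mid\mathbf x,y_j]=1-y_j$. Hence $\mathbb Eu_j=\pi_j$, $\mathbb E[u_j\bar\ell_j]=\mathbb E[(1-y_j)\bar\ell_j]$, and $\mathbb E[(1-u_j)\ell_j]=\mathbb E[y_j\ell_j]\ge0$. Since $\big||s|-t\big|\le|s-t|$ for $t\ge0$,
$$|\tilde R(f)-R(f)|\le\sum_j\Big(\big|(\mathbb P_n-\mathbb E)[(1-u_j)\ell_j]\big|+\big|(\mathbb P_n-\mathbb E)[u_j\bar\ell_j]\big|\Big).\tag{7}$$

**Part (a).** The hypotheses, the bound $e_j\ge e_{\min}$ and the law of large numbers give $\Delta_j\xrightarrow{p}0$. Applying Eq. (6) to both $(\hat\pi,\hat e)$ and $(\pi,e)$ gives $\varepsilon_n\le4C_{\rm L}\sum_j\Delta_j\xrightarrow{p}0$.

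For fixed $f$, the right side of Eq. (7) tends to zero by the law of large numbers, so $\hat R^{H+}(f;\hat\pi,\hat e)\xrightarrow{p}R(f)$. Since $v_j\ge0$ and $\mathbb P_nv_j\le1$, the estimator lies in $[0,2KC_{\rm L}]$. The convergence therefore also holds in $L^1$.

**Part (b).** Write $\mathfrak R_n(\mathcal H)=\mathbb E\sup_{g\in\mathcal H}\frac1n\sum_i\xi_i\,g(\mathbf x_i,\bar{\mathbf y}_i)$, with independent uniform signs $\xi_i$. We use two standard facts.

1. If all functions in $\mathcal H$ take values in one interval of length $B$, then with probability at least $1-\delta'$,
$$\sup_{g\in\mathcal H}|(\mathbb P_n-\mathbb E)g|\le2\mathfrak R_n(\mathcal H)+B\sqrt{\log(2/\delta')/(2n)}.$$
This is Theorem 3.3 of Mohri et al. (2018), applied to $\mathcal H$ and $-\mathcal H$ after rescaling.
2. Composing the value at each sample point with an $M$-Lipschitz map, which may depend on that point, multiplies the complexity by at most $M$ (Shalev-Shwartz & Ben-David, 2014, Lemma 26.9).

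For each $j$, consider the classes $\{(1-u_j)\ell_j:f\in\mathcal F\}$ and $\{u_j\bar\ell_j:f\in\mathcal F\}$, and the singleton $\{C_{\rm L}u_j\}$. Each takes values in an interval of length $C_{\rm L}/e_{\min}$. By the second fact, the first two have complexity at most $\rho\,\mathfrak R_n(\mathcal G_j)/e_{\min}$. The singleton has complexity zero.

Apply the first fact to these $3K$ classes with $\delta'=\delta/(3K)$. By Eqs. (6) and (7), with probability at least $1-\delta$,
$$\Gamma:=\sup_{f\in\mathcal F}\big|\hat R^{H+}(f;\pi,e)-R(f)\big|\le\frac{4\rho}{e_{\min}}\sum_j\mathfrak R_n(\mathcal G_j)+\frac{4KC_{\rm L}}{e_{\min}}\sqrt{\frac{\log(6K/\delta)}{2n}}.$$
The definitions of $\hat f$ and $f^*$ give $0\le R(\hat f)-R(f^*)\le2(\Gamma+\varepsilon_n)$. Since $\frac12\log(6K/\delta)\le\log(4K/\delta)$, the stated bound follows. ∎
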